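\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ux}{\mathsf{x}}
\newcommand{\uy}{\mathsf{y}}
\newcommand{\uv}{\mathsf{v}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Occ}{\operatorname{Occ}}

\title{Chaos at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the edge of stability, gradient methods behave almost like conservative oscillators. We prove that this structure makes training chaotic. Consider gradient descent, heavy ball or Nesterov momentum in a sharp valley $L=g+\eps f$, with one eigenvalue at the threshold and with gradient noise as small as any fixed power of $\eps$. Below the edge, $1/\eps$ steps with such small noise amplify a perturbation of the initial state by a bounded factor. At the edge they amplify it by $\exp(\eps^{-1/3})$, up to logarithms in the exponent, whatever the power. What happens later is decided by an explicit coefficient, built from the momentum and the quartic term of the edge coupling. Above a critical momentum, perturbations keep growing at rate $\eps^{2/3}$ per step. Below it, the sharpness settles and the rate falls to at most $\eps$. The proof rests on a shadow energy for the discrete iterates.
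\end{abstract}

\section{Introduction}

When a neural network is trained with a fixed step size, the sharpness usually climbs to the stability threshold of the optimizer and stays near it \citep{cohen2021}. Current theory gives this regime an orderly description. The iterates nearly repeat every two steps, their time average follows a smooth flow \citep{cohen2025}, and the two-period orbits are the critical points of the \emph{edge coupling} \citep{litman2026}. \citet{regis2026} extended the edge coupling to momentum and identified it with a Verlet action, with the aim of understanding in what sense these dynamics are conservative.

Experiments also show something less orderly: nearby training runs separate rapidly \citep{danovski2024,kwok2025}. This matters for reproducibility, for differentiating through training, and for generalization theory \citep{tuci2026}. Does the edge of stability itself cause this sensitivity? And do the two-period orbits describe where a momentum method ends up?

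We answer both questions for general sharp valleys with one eigenvalue at the threshold. The amplitude and the sharpness form a Hamiltonian oscillator whose period depends on its energy, and weak noise destabilizes such oscillators. Ordinarily the resulting instability vanishes with the noise. Here it does not. A trajectory that arrives from the stable side has an amplitude that returns to the noise level in each of its early cycles. Only the ratio of the two matters, so the size of the noise cancels. With enough momentum the trajectory remains in this regime instead of approaching a two-period orbit.

\subsection{Contributions}

We establish the following.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item Matching upper and lower bounds, up to logarithms, on the log-norm of the Jacobian of training at the edge of stability (Theorem~\ref{thm:main}).
\item A transition from transient to sustained chaos at an explicit momentum (Theorem~\ref{thm:transition}).
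\item A shadow energy that measures how far the iterates are from being conservative (Lemma~\ref{lem:energy}).
\end{itemize}

\section{Related Work}

\textbf{Edge of stability.} \citet{damian2023} derived the planar self-stabilization system and its conserved energy. The scaling $L=g+\eps f$ is due to \citet{berthier2026}, who formally derived the central flow in it, together with the slow drift of the energy for gradient descent. Lemma~\ref{lem:energy} is a rigorous counterpart of that drift, with momentum and noise. \citet{triggiano2026} proves averaging principles for central flows. \citet{regischewi2026} obtain rod flow as descent--ascent on the edge coupling and document a noise floor caused by rounding. \citet{liao2026} study the mean sharpness under gradient noise, and \citet{phun2024} show that momentum enlarges catapults. These works describe the trajectory. Our main subject is its derivative with respect to the initial state.

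\textbf{Chaos in training.} Chaos has been established for particular objectives, including multiscale losses \citep{kong2020}, quadratic regression \citep{chen2024} and factorization problems \citep{liang2025}. \citet{tuci2026} argue that the top Lyapunov exponent is positive at the edge of stability and develop generalization bounds for that situation. We know of no earlier proof of such growth for general sharp valleys.

\textbf{Randomly perturbed mechanics.} The instability produced by shear and noise is well known \citep{lin2008,chemnitz2023}. For planar Hamiltonian diffusions the Lyapunov exponent scales as the noise amplitude to the power $2/3$ \citep{baxendale2002,baxendale2026}; see also \citet{lam2014}. Lemma~\ref{lem:gain} uses the moving frame of these papers and the rescaling of \citet{pinsky1988}. Their rates tend to zero with the noise. The noise-independent rates below come from the singular boundary of the oscillator, where its amplitude vanishes.

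\section{The Growth Law}

\subsection{Setting}

Fix $\eta>0$, $\beta\in[0,1)$ and $\hat\beta\in\{0,\beta\}$. We study
\begin{equation}\label{eq:opt}
\theta_t=w_t+\eta\hat\beta m_t,\qquad m_{t+1}=\beta m_t-\nabla L(\theta_t)-\sigma\zeta_t(\theta_t),\qquad w_{t+1}=w_t+\eta m_{t+1}.
\end{equation}
This is heavy ball for $\hat\beta=0$, Nesterov momentum for $\hat\beta=\beta$, and gradient descent for $\beta=0$. On a scalar quadratic, \eqref{eq:opt} has the multiplier $-e^{\uy}$ exactly when the curvature is
\[
\mathsf S(\uy)=\frac{(e^{\uy}+1)(e^{\uy}+\beta)}{\eta\,((1+\hat\beta)e^{\uy}+\hat\beta)}.
\]
The threshold is $S_*=\mathsf S(0)$. We write $S_1=\mathsf S'(0)>0$ and $S_2=\mathsf S''(0)$.

Let $L=g+\eps f$ with $g,f\in C^\infty(\R^d)$, and put $\ell=\log(1/\eps)$. We assume the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Valley.} $\M$ is a manifold of local minimizers of $g$, and $\ker\nabla^2g(p)=T_p\M$ on $\M$. Let $S(p)$ be the top eigenvalue of $\nabla^2g(p)$, with unit eigenvector $\uv(p)$. The \emph{edge} is $\Gamma=\{p\in\M:S(p)=S_*\}$.
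\item \emph{Progressive sharpening.} On a closed coordinate ball $\Omega\subset\Gamma$, the top eigenvalue is simple and $\mathcal P=-\langle\nabla_\M S,\nabla_\M f\rangle>0$. If $\dim\M=1$, then $\Omega$ is a point.
\item \emph{Noise.} The $\zeta_t$ are i.i.d.\ centered random vector fields with a fixed law and uniformly bounded $C^1$ norm near $\Omega$. For $p\in\Omega$, $\E\langle\zeta_t(p),\uv(p)\rangle^2>0$.
\item \emph{Start below the edge.} $|w_0-p_0|+|m_0|\le\sqrt\eps$, where $p_0\in\M$ is within $O(\ell\sqrt\eps)$ of $\Omega$ and $S(p_0)=S_*-\ell\sqrt\eps$.
\end{enumerate}
Examples of such noise are injected noise, label noise for the squared loss, and minibatch sampling of $f$, for which $\sigma=\eps$.

Let $\tau$ be the exit time of $w_t$ from a sufficiently small fixed neighborhood of $\Omega$. Define
\[
J_t=\frac{\partial(w_t,m_t)}{\partial(w_0,m_0)},\qquad \bar S_t=\lambda_{\max}\Bigl(\nabla^2L\bigl(\tfrac12(w_t+w_{t+1})\bigr)\Bigr).
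\]
The noise is held fixed in $J_t$, so $J_t$ compares infinitesimally close runs that see the same samples.

For comparison, consider a run along a compact part of $\M$ where $S<S_*$. The linearized update at $(p,0)$ fixes $T_p\M$ and contracts a complement, so it has norm one in a norm that depends smoothly on $p$. The iterates stay within $O(\eps+\sigma)$ of the valley and move by $O(\eps+\sigma)$ per step. Hence, below the edge,
\begin{equation}\label{eq:stable}
\log\|J_t\|\le C\bigl(1+(\eps+\sigma)t\bigr).
\end{equation}

\subsection{The Heating Coefficient}

On $\Gamma$, define
\begin{align*}
\mathcal Q&=\tfrac16\nabla^4g[\uv,\uv,\uv,\uv]-\tfrac12\bigl\langle\nabla^3g[\uv,\uv],(\nabla^2g)^{+}\nabla^3g[\uv,\uv]\bigr\rangle,\\
\mathcal G&=\Bigl\langle\frac{\nabla_\M S}{|\nabla_\M S|^2},\nabla_\M\log\frac{\mathcal P}{|\nabla_\M S|^2}\Bigr\rangle+\frac{\langle\nabla_\Gamma\mathcal P,\nabla_\Gamma f\rangle}{2\mathcal P^2},
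\end{align*}
where $^+$ denotes the pseudoinverse. The quantity $\mathcal Q$ is the quartic coefficient of the reduced edge coupling \citep{litman2026}, taken transversally to the valley. The \emph{heating coefficient} is
\begin{equation}\label{eq:chi}
\chi=\frac{1+\beta}{1-\beta}-2\hat\beta+\frac{S_2}{S_1}+\frac{4(1-\beta)\mathcal Q}{\eta|\nabla_\M S|^2}+S_1\mathcal G .
\end{equation}
For heavy ball we have $S_1=(1-\beta)/\eta$ and $S_2=(1+\beta)/\eta=S_*/2$, so
\begin{equation}\label{eq:critical}
\chi>0\iff\Bigl(\frac{1+\beta}{1-\beta}\Bigr)^2>-S_*\Bigl(\frac{\mathcal Q}{|\nabla_\M S|^2}+\frac{\mathcal G}{4}\Bigr).
\end{equation}
The right side depends only on the loss and the point of $\Gamma$. For Nesterov momentum with $S_*$ fixed, $S_1\in[S_*/3,S_*/2]$ and $S_2$ is bounded. Thus, for both methods and any fixed threshold, $\chi>0$ on $\Omega$ once $\beta$ is close enough to $1$.

\subsection{Main Results}

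Fix $N\ge10$. The constants $c,C>0$ may depend on $N$ and on the data above, but not on $\eps$, $\sigma$ or $t$. Let
\[
\Lambda_t=(t\sqrt\eps)^{2/3}+(\eps+\sigma)^{2/3}\,t .
\]

\begin{theorem}[Growth law]\label{thm:main}
Assume (A1)--(A4) and $\eps^N\le\sigma\le\eps^{3/4+1/N}$. For small $\eps$, with probability at least $1-\eps^N$, the following hold for all $\eps^{-1/2-1/N}\le t<\min(\tau,\eps^{-N})$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\bar S_t-S_*|\le\ell^C\sqrt\eps$ and $\log\|J_t\|\le\ell^C\Lambda_t$.
\item $\log\|J_t\|\ge\ell^{-C}\Lambda_t$, provided that $t\le N/\eps$, or $\sigma\ge\eps$, or $\chi>0$ on $\Omega$.
\end{enumerate}
On the same event, $\tau\ge c/\eps$. Moreover $\tau\ge\eps^{-N}$ if $\dim\M=1$, or if $p_0$ is close enough to a nondegenerate local minimizer of $f|_\Gamma$ in $\Omega$.
\end{theorem}

For $\sigma\le\eps$ and $t\asymp1/\eps$ we have $\Lambda_t\asymp\eps^{-1/3}$, while the bound \eqref{eq:stable} is a constant. This case needs no condition on $\chi$, and the rate does not involve $\sigma$.

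\begin{theorem}[Momentum transition]\label{thm:transition}
Suppose in addition that $\sigma\le\eps^{5/4}$. With the same probability, the following hold for all $\ell^C/\eps\le t<\min(\tau,\eps^{-N})$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\chi>0$ on $\Omega$, then
\[
\ell^{-C}\eps^{2/3}\le t^{-1}\log\|J_t\|\le\ell^{C}\eps^{2/3}.
\]
During the $\ell^C/\sqrt\eps$ steps before $t$, the sharpness rises above $S_*+c\sqrt{\eps\ell}$ and falls below $S_*-c\sqrt{\eps\ell}$.
\item If $\chi<0$ on $\Omega$, then $\log\|J_t\|\le\ell^C(\eps^{-1/3}+\eps t)$ and $|\bar S_t-S_*|\le\ell^C\eps^{3/4}$.
\end{enumerate}
\end{theorem}

The position-space edge coupling of \citet{regis2026} depends on $(\eta,\beta)$ only through $S_*$. Two optimizers can therefore share this functional, its critical points and its Hessian, and still lie on opposite sides of the transition. Appendix~\ref{app:examples} gives an example.

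\section{The Edge Oscillator}

We first reduce \eqref{eq:opt} to a perturbed planar oscillator. We then determine how its energy evolves.

\subsection{Recap of Self-Stabilization}

Let $\Phi$ be the flow of the vector field
\[
V(x,y)=(xy,\,1-x^2),\qquad z=(x,y).
\]
This is the system of \citet{damian2023}, with $x$ the rescaled amplitude and $y$ the rescaled excess sharpness. It is Hamiltonian in $(\log|x|,y)$, and it conserves
\[
H=\tfrac12(x^2+y^2)-\log|x|,\qquad I=x\,e^{-(x^2+y^2)/2}=\pm e^{-H}.
\]
The equilibria $(\pm1,0)$, where $|I|$ takes its maximum $e^{-1/2}$, represent two-period motion. When $|I|$ is small, it is comparable to the smallest amplitude reached during a cycle. We measure the distance from the equilibria by
\[
D(z)=\tfrac12y^2+\tfrac14(1-x^2)^2\qquad\text{and}\qquad R=\sqrt{2H-1}.
\]

\begin{lemma}[Shear]\label{lem:chart}
On each half-plane $\pm x>0$ there is a diffeomorphism $(\log|x|,y)\mapsto Z\in\mathbb C$ with $|Z|=R$, in which the flow is $\dot Z=\ii\omega(R)Z$. Every derivative of this map, of its inverse, and of $Z\mapsto\omega(|Z|)$ is bounded by a polynomial in $R$. With $\kappa=\omega'(R)/R$, both $\omega$ and $|\kappa|$ are at least $c(1+R)^{-3}$.
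\end{lemma}

Monotonicity of the period is classical \citep{schaaf1985}. We prove this quantitative form in Appendix~\ref{app:chart}.

\subsection{Reduction to the Oscillator}

We use the parameters
\[
h=\sqrt\eps,\qquad a=\sigma/\eps,\qquad \delta=a^2h,
\]
so that $\sigma=ah^2$, $ah=\sqrt{\delta h}$ and $\eps^{2N}\le\delta\le\eps^{2/N}$. The \emph{duration} of a set of steps is $h$ times its cardinality. The symbol $\Ot$ hides a factor $\ell^C$, and $\E_t$ is expectation given the noise before step $t$.

\begin{proposition}[Normal form]\label{prop:nf}
There are adapted variables $z_t=(x_t,y_t)$ and $s_t\in\Gamma$, and smooth functions $\alpha>0,k_1,\dots,k_4$ on $\Gamma$, with the following properties. Let $h_t=\sqrt{\eps\alpha(s_t)}$ and $t_0=\lceil2\ell^2\rceil$. Let $\tau'$ be the minimum of $\tau$, $\eps^{-N}$ and the first time that $|z_t|>\ell^4$. Then $|z_{t_0}|=O(\ell)$ and $|I(z_{t_0})|\le e^{-c\ell^2}$. For $t_0\le t<\tau'$ we have $|w_t-s_t|=\Ot(h)$ and
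\begin{align}
x_{t+1}&=x_te^{h_ty_t+h_t^2(k_1x_t^2+k_2)}+ah\,\xi^x_t+\Ot\bigl((\sigma+h^3)|x_t|+ah(\sigma+h^2)\bigr),\label{eq:x}\\
y_{t+1}&=y_t+h_t(1-x_t^2)+h_t^2y_t(k_3-k_4x_t^2)+ah\,\xi^y_t+\Ot(\sigma+h^3),\label{eq:y}\\
s_{t+1}&=s_t-\tfrac{\eps\eta}{1-\beta}\nabla_\Gamma f(s_t)+\sigma\xi^s_t+\Ot(h\sigma+h^3),\label{eq:s}\\
\bar S_t-S_*&=S_1h_ty_t+\Ot(\sigma+h^2).\label{eq:S}
\end{align}
The coefficients are evaluated at $s_t$ and satisfy $2k_1+k_3-k_4+2=\chi$.

The $\xi_t$ are bounded and conditionally centered. Up to $\Ot(h)$, the conditional variances of $\xi_t^x,\xi_t^y$ are $\Sigma_x(s_t)\ge c$ and $\Sigma_y(s_t)$, and their covariance is $(-1)^t\Sigma_{xy}(s_t)$. These three functions are Lipschitz.

Finally, let $n=\dim\M+1$. There are $n\times n$ matrices, determined by the noise up to step $t$,
\begin{equation}\label{eq:C}
C_t=\operatorname{diag}\bigl(\mathrm D\Phi_{h_t}(z_t),\mathrm{Id}\bigr)+\Ot(\sigma+h^2),
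\end{equation}
for which the off-diagonal errors in the first row are $\Ot(\sigma+h^2|x_t|)$. Their products $C_{i,t}=C_{t-1}\cdots C_i$ satisfy
\begin{equation}\label{eq:JC}
c\|C_{t_0,t}\|\le\|J_t\|\le C\max_{t_0\le i\le t}\|C_{i,t}\|.
\end{equation}
\end{proposition}

The proof is in Appendices~\ref{app:nf} and~\ref{app:chi}. Every error in \eqref{eq:x} is proportional to $|x_t|$ or to the noise. This is what allows $\sigma$ to be an arbitrary power of $\eps$.

\paragraph{Concentration.} For martingale differences $|X_i|\le b$, the inequality of \citet{freedman1975} states that
\[
\mathbb P\Bigl(\bigl|\textstyle\sum X_i\bigr|\ge r,\ \sum\E_iX_i^2\le v\Bigr)\le2\exp\Bigl(-\frac{r^2}{2v+2br}\Bigr).
\]
Taking $v$ on a dyadic grid gives
\begin{equation}\label{eq:freedman}
\bigl|\textstyle\sum X_i\bigr|\le C\ell\bigl((\sum\E_iX_i^2)^{1/2}+\ell b\bigr)
\end{equation}
outside an event of probability $e^{-c\ell^2}$. We apply this to polynomially many sums, indexed by their endpoints, the horizon and dyadic parameters. Each sum is stopped at $\tau'$, or when the hypothesis of the estimate at hand first fails. From now on we work on the event where all these bounds hold.

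\begin{lemma}[Confinement]\label{lem:confine}
On this event $|z_t|$ stays below $\ell^4$, so that $\tau'=\min(\tau,\eps^{-N})$.
\end{lemma}

The proof is in Appendix~\ref{app:confine}. By \eqref{eq:s} and Gronwall's inequality, $s_t$ stays within $o(1)$ of a gradient flow line of $f|_\Gamma$ on every interval of $O(1/\eps)$ steps. Together with \eqref{eq:S}, this proves the claims about $\tau$ and $\bar S_t$ in Theorem~\ref{thm:main}.

\subsection{The Shadow Energy}

\begin{lemma}[Energy balance]\label{lem:energy}
There is a polynomial $P_s(x,y)$, with coefficients smooth in $s$, such that $I_t=I(z_t)\exp(h_tP_{s_t}(z_t))$ satisfies
\begin{equation}\label{eq:E}
I_{t+1}-I_t=-h_t^2\,\chi(s_t)\,D_t\,I_t+M_t+h^2\,\Ot\bigl((a\sqrt{D_t}+h)|I_t|+a^2+ah\bigr).
\end{equation}
Here $D_t=D(z_t)$, and $M_t=ah\,(\nabla I(z_t)+\Ot(h))\cdot(\xi^x_t,\xi^y_t)$ is conditionally centered.
\end{lemma}

\begin{proof}
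First omit the noise and the remainders in \eqref{eq:x}--\eqref{eq:y}. Expanding in $(\log|x|,y)$, one step multiplies $I$ by $\exp(-h_t^2W+\Ot(h^3))$, where
\[
W=(x^2-1)(k_1x^2+k_2)+y^2(k_3-k_4x^2)+x^2y^2+\tfrac12(1-x^2)^2 .
\]
The derivatives of $y$, $y^3/3$ and $y(1-x^2)$ along $V$ are
\[
1-x^2,\qquad y^2-x^2y^2,\qquad (1-x^2)^2-2x^2y^2 .
\]
Modulo their span, $D\equiv y^2$ and $W\equiv(2k_1+k_3-k_4+2)y^2$. Hence $W=\chi D+V\cdot\nabla P_s$ for a polynomial $P_s$. This gives the first term of \eqref{eq:E}.

The term linear in the noise is $M_t$, and the quadratic term is $\Ot(a^2h^2)$. The remainders of \eqref{eq:x}--\eqref{eq:y} give the stated errors because $|x\partial_xI|+|\partial_yI|\le C\sqrt D\,|I|$. The change of $s_t$ contributes $\Ot(h(\sigma+h^2))|I_t|$.
\end{proof}

Thus the shadow energy $-\log|I_t|$ drifts upward when $\chi>0$ and downward when $\chi<0$.

\subsection{Occupation Times}

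For a given interval of steps, let $\Occ(A)$ be the duration of the steps with $|I_t|\le A$.

\begin{lemma}[Winding]\label{lem:wind}
On any interval of duration $\ell^{C}$ where $|I_t|\le1/2$, the vector $(x_t^2-1,y_t)$ makes a full turn. If $K$ is fixed and $\ell^C\sqrt\delta\le A\le\min(c,a\ell^K)$, then on every interval
\begin{equation}\label{eq:var}
\sum_{t:\,|I_t|\le2A}\E_t(I_{t+1}-I_t)^2\ge\delta\bigl(\ell^{-C}\Occ(A)-1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Along $V$ the vector turns clockwise at speed
\[
\frac{(x^2-1)^2+2x^2y^2}{(x^2-1)^2+y^2}\ge\frac{1}{4(1+y^2)}.
\]
It is bounded away from zero when $|I_t|\le1/2$. Over a duration $\Ot(1)$, the noise and the remainders therefore change its angle by $o(1)$. This proves the first claim.

In the sector $|y|\le1-x^2$ the angular speed is at most $2$, so each turn spends a duration at least $c$ there. If also $|I_t|\le2A$, then $\partial_xI\ge1/2$ and $|\partial_yI|\le3A$. By \eqref{eq:E}, $\E_t(I_{t+1}-I_t)^2\ge c\delta h$ at these steps.

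Cover the steps with $|I_t|\le A$ by disjoint windows of duration $\Ot(1)$, each starting at such a step and long enough for two turns. By \eqref{eq:E}, $|I_t|\le2A$ throughout each window. Every window except possibly the last contributes at least $c\delta$ to the sum.
\end{proof}

Now fix a horizon $t$ as in Theorem~\ref{thm:main}, and put
\[
T=ht,\qquad I_*=\min\{1,\sqrt{\delta T},a\},\qquad \nu_*=\frac{\delta}{I_*^2}=\max\{\delta,1/T,h\}.
\]
Then $h\le\nu_*\le\eps^{1/N}$ and $\Lambda_t\asymp T\nu_*^{1/3}$.

\begin{lemma}[Occupation]\label{lem:occ}
The following hold on $[t_0,t)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Occ(A)=\Ot(TA/I_*)$ for $A\ge\sqrt\delta$.
\item For fixed $K>0$, the steps with $R\le\ell^{-K}$ have duration $\Ot(\ell^{-K}T/I_*^2)$. The hidden power of $\ell$ does not depend on $K$.
\item Under any of the conditions of Theorem~\ref{thm:main}(b), $\Occ(\ell^{K_1}I_*)\ge\ell^{-K_1}T$ for some constant $K_1$. If $\chi>0$ and $a\le\ell^{-K_1}$, then $|I_i|=\Ot(a)$ at every step.
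\end{enumerate}
\end{lemma}

\begin{proof}
(i) By monotonicity and the trivial bound $T$, we may assume $\ell^C\sqrt\delta\le A\le cI_*$. Choose an even $C^2$ function $F$ that is constant outside $[-10I_*,10I_*]$, with $|F'|\le C$ and $F''\ge-C/I_*$ everywhere, and with $F''\ge1/A$ on $[-3A,3A]$. Since $I_*\le\min(1,a)$, for $|I_i|\le20I_*$ the terms of \eqref{eq:E} other than $M_i$ are $\Ot(h\delta/I_*)$, and the whole increment is $\Ot(\sqrt{\delta h})$. Summing Taylor's formula for $F(I_i)$ gives
\[
\frac1A\sum_{|I_i|\le2A}\E_i(I_{i+1}-I_i)^2\le\Ot\bigl(I_*+\sqrt{\delta T}+\delta T/I_*\bigr)=\Ot(\delta T/I_*).
\]
Now apply \eqref{eq:var}, noting that $TA/I_*\ge1$.

(ii) Let $r=\ell^{-K}$ and $F(z)=(r^2+e^{-1}-I(z)^2)^{1/2}$, which is conserved by $\Phi$. In Morse coordinates at $(\pm1,0)$ it is the convex function $(r^2+|\cdot|^2)^{1/2}$. Hence $|\nabla F|\le C$ and $\nabla^2F\succeq-C$ everywhere, and $\nabla^2F\succeq c/r$ where $R\le2r$. We have $z_{i+1}=\Phi_{h_i}(z_i)+ah(\xi^x_i,\xi_i^y)+\Ot(\sigma+h^2)$. By Taylor's formula, $\delta/r$ times the duration in question is at most $\Ot(1+\sqrt{\delta T}+(\delta+h)T)=\Ot(\nu_*T)$.

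(iii) The first claim is trivial if $I_*\ge\ell^{-K_1}$. Suppose that $T\le N/h$, which means $t\le N/\eps$. Then $a^2\ge\delta T/N$, so we may assume $\delta T\le1$, and then $I_*\asymp\sqrt{\delta T}$. Both $hT$ and $ahT$ are bounded. On an initial interval of duration $\ell^{-K_1}T$, with $K_1$ large, \eqref{eq:E} therefore gives $\sup|I_i|\le\Ot(\sqrt{\delta T})+\frac12\sup|I_i|$. This suffices.

If $T>N/h$, then $I_*=\min(1,a)$, so it remains to prove the last claim. While $a\le|I_i|\le1/2$ we have $D_i\ge c$, and the terms of \eqref{eq:E} other than $M_i$ decrease $|I_i|$ by at least $ch^2a$. An excursion of $j$ steps above the level $a$ thus reaches at most $\Ot(a+ah\sqrt j)-ch^2aj\le\Ot(a)$. For $K_1$ large this is below $1/2$.
\end{proof}

\section{Growth of Perturbations}

The local rate of growth is governed by the relative noise level
\[
\nu_t=\delta/I_t^2 .
\]
We show that perturbations grow at rate about $\nu_t^{1/3}$ per unit duration, and then add up these rates.

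\subsection{Distortion}

Write $\mu_t=\nu_t+h$. Let $\mathcal N$ denote any conditionally centered term of size $\Ot(\sqrt{h\nu_t})$.

Suppose that $\nu_t\le1$. Then $R=O(\sqrt\ell)$. Since $|x|\ge|I(z)|$, we have $ah/|x_t|\le C\sqrt{h\nu_t}$ and $\sigma/|x_t|\le Ch\mu_t$. In particular $x_t$ keeps its sign for the next step. Express a tangent vector as $(v,v_s)\in\mathbb C\times\R^{n-2}$, using the chart of Lemma~\ref{lem:chart} for its first two components. Passing to $\log|x|$ divides the first row of $C_t$ by $x_{t+1}$ and multiplies its first column by $x_t$. Proposition~\ref{prop:nf} and Taylor's formula then give
\begin{equation}\label{eq:local}
\begin{aligned}
Z&\mapsto e^{\ii\omega h_t}Z+\mathcal N+\Ot(h\mu_t),\\
v&\mapsto e^{\ii\omega h_t}\bigl(v+\ii h_t\kappa\langle Z,v\rangle Z\bigr)+\mathcal N|v|+\Ot(h\mu_t)|(v,v_s)|,\\
v_s&\mapsto v_s+\Ot(h\mu_t)|(v,v_s)| .
\end{aligned}
\end{equation}
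Consequently, on an interval of duration $T'\ge1$ that starts at step $i$ and satisfies $\mu_iT'\le\ell^{-C}$,
\begin{equation}\label{eq:frozen}
\log|I_t|,\ R^2\ \text{and}\ s_t\ \text{change by}\ \Ot\bigl(\sqrt{\mu_iT'}\bigr).
\end{equation}

The \emph{distortion} of an interval $[i,j)$ is $\max_\pm\log\|C_{i,j}^{\pm1}\|$. By \eqref{eq:C}, an interval of duration $T'$ always has distortion $\Ot(T')$.

\begin{lemma}\label{lem:dist}
Let $\sqrt h\le\rho\le1$. An interval of duration $T'$ on which $\nu_t\le\rho^3$ has distortion $\Ot(1+\rho T')$.
\end{lemma}

\begin{proof}
Consider the extended vector $(v,v_s,\langle Z,v\rangle/\rho)$. The leading terms of \eqref{eq:local} preserve $\langle Z,v\rangle$. Up to a rotation, they change the extended vector by a relative amount $\Ot(h\rho)$. The centered terms have relative size $\Ot(\sqrt{h\nu_t}/\rho)=\Ot(\sqrt{h\rho})$. The remainders have relative size $\Ot(h\mu_t/\rho)=\Ot(h\rho)$. By \eqref{eq:freedman}, the logarithm of its length changes by $\Ot(1+\rho T')$.

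We apply this to each basis vector. The same bound holds for the log-determinant, since the leading map has determinant one. For the inverse, use $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$. The changes of norm and of chart at the endpoints cost $O(\ell)$.
\end{proof}

\subsection{Expansion}

A single tangent vector need not grow, because it may point along $\Gamma$. We therefore follow a complete flag. Let $F_j(t)$ be the exterior product of the first $j$ columns of $C_{t_0,t}$, and set
\[
\mathcal V_t=\sum_{j=1}^{n-1}\log|F_j(t)| .
\]
Then $\mathcal V_t\le\binom n2\log\|C_{t_0,t}\|$. Over any interval, $\mathcal V$ changes by at most $n^2$ times the distortion.

\begin{lemma}\label{lem:gain}
Fix $K$. Suppose that $h^{5/4}\le\nu_i\le\eps^{1/(2N)}$ and $R\ge\ell^{-K}$ at step $i$. Then $\mathcal V$ increases by at least $1$ over an interval that starts at $i$, provided this interval ends before $\tau'$. Its duration is determined by the state at step $i$ and is
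\[
\Ot\bigl((\nu_i\min(1,R^2))^{-1/3}\bigr),
\]
where the hidden power of $\ell$ does not depend on $K$.
\end{lemma}

\begin{proof}
\emph{A model diffusion.} Consider
\begin{equation}\label{eq:model}
dA=(A-B)\,dt+2B\,d\mathsf W,\qquad dB=(A-B)\,dt,
\end{equation}
where $\mathsf W$ is a Brownian motion. Its solution operator lies in $SL_2(\R)$, and we let it act trivially on $\R^{n-2}$. Write a $j$-vector as
\[
F_j=F'+e_1\wedge A+e_2\wedge B+e_1\wedge e_2\wedge F'',
\]
where $F',A,B,F''$ are multivectors of $\R^{n-2}$. Then $F',F''$ are constant and $(A,B)$ solves \eqref{eq:model}. Put
\[
b_j=\frac{|A|^2+|B|^2}{|F_j|^2},\qquad c_j=\frac{2\langle A,B\rangle}{|F_j|^2},\qquad\text{so that}\quad|c_j|\le b_j\le1 .
\]
It\^o's formula gives $d|F_j|^2=|F_j|^2(2b_j\,dt+2c_j\,d\mathsf W)$. The generator $\mathcal L$ therefore satisfies
\[
\mathcal L\log|F_j|^2=2(b_j-c_j^2)\ge0 .
\]

Equality requires $b_j=0$ or $|c_j|=1$. In the first case $\mathcal Lc_j^2=0$. In the second, $F'=F''=0$ and $A=\pm B$. Then $F_j$ moves in a fixed plane, with $c_j=\sin2\varphi$ for its polar angle $\varphi$. At the initial point $\varphi$ has unit diffusion coefficient, so $\mathcal Lc_j^2=-4$. The $b_j$ cannot all vanish, for then the rotation by $\pi/2$ in $SL_2(\R)$ would preserve a complete real flag.

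Hence $\sum_j\mathcal Lc_j^2\le-4$ wherever $\sum_j\mathcal L\log|F_j|^2=0$. The flag manifold is compact. So for a small constant $\epsilon_0>0$, the function
\[
\mathcal F=\sum_{j=1}^{n-1}\bigl(\log|F_j|^2-\epsilon_0c_j^2\bigr)\qquad\text{satisfies}\qquad\mathcal L\mathcal F\ge c>0
\]
on every flag.

\emph{The moving frame.} In the error terms below, $\Ot$ may depend on $K$. Let $v_H=\langle Z,v\rangle$ and $v_\vartheta=\langle\ii Z,v\rangle/R^2$ be the variations of the energy and of the angle $\vartheta=\arg Z$. A displacement $ah\xi_t$ of $z$ changes $v_H=dH(v)$ by $ah\nabla^2H[\xi_t,v]$ to first order. Since $\partial_\vartheta=V/\omega$, \eqref{eq:local} becomes
\begin{align*}
v_\vartheta&\mapsto v_\vartheta+h_t\kappa v_H+\mathcal N|v|+\Ot(h\mu_t)|(v,v_s)|,\\
v_H&\mapsto v_H+\gamma_tv_\vartheta+\mathcal Nv_H+\Ot(h\mu_t)|(v,v_s)|,
\end{align*}
where
\[
\gamma_t=\frac{ah}{\omega}\bigl[(x_t+1/x_t)\,y_t\,\xi^x_t+(1-x_t^2)\,\xi^y_t\bigr].
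\]
Let $\langle\cdot\rangle$ be the time average over the periodic orbit of $V$ through $z_i$, and define
\[
\bar\nu=\frac{\delta h}{h_i\omega^2}\bigl\langle\Sigma_x(x+1/x)^2y^2+\Sigma_y(1-x^2)^2\bigr\rangle .
\]
We have $x^{-2}=I^{-2}e^{-x^2-y^2}$. The orbit spends time at least $c$ in the set where $|x|\le1$ and $\frac12\le y/\min(1,R)\le1$. Thus $\ell^{-C}\nu_i\min(1,R^2)\le\bar\nu\le\ell^C\nu_i$, with $C$ independent of $K$.

Freeze $\kappa$ at step $i$, put $\lambda=(\bar\nu\kappa^2/4)^{1/3}$, and take the interval of duration $\ell^3/\lambda$. The hypotheses give $\mu_i/\lambda^2\le\eps^{c}$. By \eqref{eq:frozen}, the quantities $I_t,R,s_t,h_t,\kappa$ are constant on this interval up to relative errors that are powers of $\eps$.

\emph{Comparison.} Use the coordinates $B=v_\vartheta$, $A=v_\vartheta+\kappa v_H/\lambda$ and $v_s$. One step adds $\lambda h_i(A-B)$ to both $A$ and $B$, and adds $(\kappa\gamma_t/\lambda)B$ to $A$. The remaining centered terms have relative size at most $\eps^c\sqrt{\lambda h}$. All other terms have relative size at most $\eps^c\lambda h$. Write $\mathcal L=\mathcal L_1+4\mathcal L_2$ for the drift and noise parts of the generator. Taylor's formula gives
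\[
\E_t[\mathcal F_{t+1}-\mathcal F_t]=\lambda h_i\,\mathcal L_1\mathcal F+(\kappa/\lambda)^2\,\E_t[\gamma_t^2]\,\mathcal L_2\mathcal F+o(\lambda h).
\]
Both $\mathcal L_1\mathcal F$ and $\mathcal L_2\mathcal F$ are smooth functions of the flag.

Divide the interval into periods of the oscillator, each of duration $\Ot(1)$. Within one period, \eqref{eq:freedman} shows that the flag moves by at most $\eps^c$ and that $Z$ stays within $\eps^c$ of a uniform rotation. The alternating covariance term cancels between consecutive steps. So the average of $(\kappa/\lambda)^2\E_t\gamma_t^2$ over the period is $(1+o(1))\,h_i\bar\nu\kappa^2/\lambda^2=(4+o(1))\lambda h_i$.

The conditional means therefore add up to at least $c\ell^3$. The conditional variances add up to $O(\ell^3)$, and each increment is at most $\eps^c$. By \eqref{eq:freedman}, the martingale part is $O(\ell^{5/2})$. Finally $\mathcal F=2\mathcal V+O(\ell)$, because the coordinate changes and their inverses have norm at most $\eps^{-C}$.
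\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We divide $[t_0,t)$ into consecutive blocks, using a large constant $K$. Here the powers of $\ell$ hidden in $\Ot$ do not depend on $K$.

A block that starts at step $i$ is \emph{good} if
\[
\ell^{-K}I_*\le|I_i|\le\ell^KI_*\qquad\text{and}\qquad R\ge\ell^{-3K}.
\]
A good block has the duration given by Lemma~\ref{lem:gain}. Any other block is \emph{bad} and has duration $1/\rho_i$, where
\[
\rho_i=\min\bigl\{1,\max(\nu_i,\ell^{-2K}\nu_*)^{1/3}\bigr\}\ge\sqrt h .
\]
Every subinterval of a bad block has distortion $\Ot(1)$. If $\rho_i\ge\ell^{-C}$, this is the trivial bound. Otherwise it follows from \eqref{eq:frozen} and Lemma~\ref{lem:dist} with $\rho=2\rho_i$. The last block may be incomplete. Its distortion is at most a power of $\ell$, which is negligible because $\Lambda_t\ge\eps^{-2/(3N)}$.

\emph{There are few bad blocks.} We count three kinds.
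\begin{itemize}[leftmargin=*,itemsep=2pt]
\item Suppose $|I_i|<\ell^{-K}I_*$. Group these blocks by the dyadic size $A$ of $\max(|I_i|,\sqrt\delta)$. Each has duration at least $c(A^2/\delta)^{1/3}$. Throughout it $|I|=\Ot(A)$, by \eqref{eq:frozen} if $\rho_i<\ell^{-C}$ and by \eqref{eq:E} otherwise. By Lemma~\ref{lem:occ}(i), their number is
\[
\Ot\bigl(T(A/I_*)(\delta/A^2)^{1/3}\bigr)=\Ot\bigl(\Lambda_t(A/I_*)^{1/3}\bigr).
\]
Summing over $A$ gives $\Ot(\ell^{-K/3}\Lambda_t)$ blocks, of total duration $\Ot(\ell^{-K}T)$.
\item Suppose $|I_i|>\ell^KI_*$. The duration is then $\ell^{2K/3}\nu_*^{-1/3}$, so there are $O(\ell^{-2K/3}\Lambda_t)$ such blocks.
\item In the remaining bad blocks, $R<\ell^{-3K}$ and $\frac12\le|I_i|\le\ell^KI_*$. Each has duration at least $c\nu_*^{-1/3}$, and $R\le2\ell^{-3K}$ throughout. By Lemma~\ref{lem:occ}(ii), there are $\Ot(\ell^{-K}\Lambda_t)$ of them.
\end{itemize}
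In total, the bad blocks decrease $\mathcal V$ by at most $\Ot(\ell^{-K/3}\Lambda_t)$.

\emph{There are many good blocks.} Assume one of the conditions in (b). For a suitable constant $K_2$, the steps with
\begin{equation}\label{eq:core}
|I|\le\ell^{K_1}I_*\qquad\text{and}\qquad R\ge\ell^{-K_2}
\end{equation}
have duration at least $\frac12\ell^{-K_1}T$. Indeed, Lemma~\ref{lem:occ}(iii) handles the first condition. The second is automatic if $\ell^{K_1}I_*<1/2$, and otherwise Lemma~\ref{lem:occ}(ii) shows that it fails rarely.

For $K$ large, bad blocks of the second and third kinds contain no step satisfying \eqref{eq:core}, and those of the first kind contain a negligible fraction. A good block that contains such a step has duration $\Ot(\nu_*^{-1/3})$, by \eqref{eq:frozen} and Lemma~\ref{lem:gain}. There are thus at least $\ell^{-C}\Lambda_t$ good blocks, with $C$ independent of $K$.

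Every good block increases $\mathcal V$ by at least $1$. Taking $K$ large gives $\mathcal V_t\ge\frac12\ell^{-C}\Lambda_t$, and (b) follows from \eqref{eq:JC}.

\emph{The upper bound.} Take $K=0$ and treat every block as bad. The first two counts show that there are $\Ot(\Lambda_t)$ blocks. Hence every subinterval of $[t_0,t)$ has distortion $\Ot(\Lambda_t)$, and \eqref{eq:JC} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:transition}}

The hypothesis $\sigma\le\eps^{5/4}$ means that $a^2\le h$.

(a) The growth rate is Theorem~\ref{thm:main}. By Lemma~\ref{lem:occ}(iii), $|I_t|=\Ot(\eps^{1/4})$ at all times. By Lemma~\ref{lem:wind}, every window of a suitable duration $\Ot(1)$ contains steps with $x^2=1+o(1)$ and either sign of $y$. At these steps $y^2=-2\log|I|-1+o(1)\ge\ell/3$. Now use \eqref{eq:S}.

(b) We show that $z_t$ approaches an equilibrium within a duration $\Ot(1/h)$.

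Let $A=a\ell^K$ with $K$ large. While $|I_t|\le A$, the first term of \eqref{eq:E} increases $|I_t|$, so
\[
\E_t[I_{t+1}^2-I_t^2]\ge\E_t(I_{t+1}-I_t)^2-\eps^c\delta h .
\]
If this lasts for a duration $T'$, then \eqref{eq:var} and \eqref{eq:freedman} give $\ell^{-C}\delta T'\le\Ot(A^2+A\sqrt{\delta T'})$. Thus $|I_t|$ exceeds $A$ within a duration $\Ot(A^2/\delta)=\Ot(\ell^{2K}/h)$.

While $a\le|I_t|\le1/2$, the terms of \eqref{eq:E} other than $M_t$ increase $|I_t|$ by at least $ch^2|I_t|$. Over a duration $1/h$ the martingale part is $\Ot(a)$, which is $o(A)$. So $|I_t|$ grows by a constant factor on each such interval, and it reaches $1/2$ after $O(\ell)$ of them.

For $|I_t|\ge1/3$, put $G_t=e^{-1/2}-|I_t|$. When $G_t\ge h\ell^K$ we have $G_t\asymp D_t$, and \eqref{eq:E} gives
\[
G_{t+1}\le(1-ch^2)G_t\mp M_t,\qquad M_t=\Ot\bigl(h^{3/2}\sqrt{G_t}\bigr).
\]
Over a duration $1/h$, stopped if $G$ doubles, the martingale part is $\Ot(\sqrt{hG})=o(G)$. So $G_t$ cannot double, and it decreases geometrically until it is of order $h\ell^K$. The same estimate keeps it there.

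After $\Ot(1/\eps)$ steps we therefore have $R^2=\Ot(h)$, and \eqref{eq:S} gives the bound on the sharpness. From then on $\nu_t=O(h^2)$. Each step of \eqref{eq:local} is an isometry of $(v,v_s)$, up to a centered error $\Ot(h^{3/2})$ and a further error $\Ot(h^2)$. Any later product of the $C_i$ thus has log-norm at most $\Ot(1+\eps t)$. The earlier steps contribute $\Ot(\eps^{-1/3})$, by the upper bound in the proof of Theorem~\ref{thm:main}. We conclude by \eqref{eq:JC}. \qed

\section{Conclusion}

In a sharp valley, the dynamics at the edge of stability are conservative to leading order, and the coefficient $\chi$ measures the defect. The conservative part turns polynomially small noise into an amplification of about $\exp(\eps^{-1/3})$ over one slow time unit. The defect decides whether the amplification continues, and with enough momentum it always does.

\paragraph{Future work.} Our results concern infinitesimal perturbations, polynomial time horizons, nonzero noise and one eigenvalue at the threshold. We do not treat noiseless chaos with several eigenvalues, or the case where $\chi$ changes sign along the trajectory beyond time $N/\eps$.

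\appendix

\section{Worked Examples}\label{app:examples}

\subsection{A Quartic Valley}

On $\R^2$ let
\[
g(w)=\tfrac12w_2w_1^2-\tfrac q4w_1^4,\qquad f(w)=-w_2 .
\]
The valley is $\{w_1=0,\ w_2>0\}$, and on it $S=w_2$. We have $\mathcal P=1$, $\mathcal Q=-q$ and $\mathcal G=0$. The edge is a single point, so the theorems apply for $\eps^{-N}$ steps.

Run heavy ball with $\eta=2(1+\beta)/S_*$. For every $\beta$, the points $(\pm\sqrt{2\eps},\,S_*+2q\eps)$ form a two-period orbit of the noiseless iteration, and the position-space edge coupling is $L(w)+L(w')-\frac{S_*}4|w-w'|^2$. If $qS_*>1$, then by \eqref{eq:critical} the transition of Theorem~\ref{thm:transition} occurs at
\[
\beta_c=\frac{\sqrt{qS_*}-1}{\sqrt{qS_*}+1}.
\]

\subsection{Normalization and Weight Decay}

Suppose that $g(cw)=g(w)$ for $c>0$, as for a fully normalized network, and let $f(w)=\frac12|w|^2$. Smoothness is needed only near $\Omega$. Since $S(cp)=c^{-2}S(p)$ and $p\in T_p\M$, we get $\mathcal P=2S>0$. So progressive sharpening is automatic. The theorems apply wherever (A1) holds and the top eigenvalue is simple, with $\eps$ the weight decay coefficient.

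\section{Deferred Proofs}

\subsection{The Normal Form}\label{app:nf}

\emph{Linear coordinates.} For $\eps=\sigma=0$, the points $(p,0)$ with $p\in\M$ are fixed. A Hessian eigenvalue $\lambda$ gives the multipliers $r$ that solve
\[
(r-1)(r-\beta)+\eta\lambda\bigl((1+\hat\beta)r-\hat\beta\bigr)=0 .
\]
For $\lambda=0$ they are $1$ and $\beta$. For $0<\lambda<S_*$ the polynomial is positive at $\pm1$ and its constant term has modulus less than one, so both roots lie in the open unit disc. For $\lambda=S_*$ one root is $-1$ and the other lies in the open disc.

Near $\Omega$, the phase space therefore splits smoothly into $T_p\M$, a line with multiplier $-e^{\uy(p)}$ where $\mathsf S(\uy(p))=S(p)$, and a stable space. Write a state as $(p,0)$ plus a vector in the last two summands, with coordinates $(\ux,u)$. We normalize $\ux$ so that it displaces $\theta$ by $\ux\uv(p)$. We choose an adapted frame in which the stable block $\mathsf A(p)$ has norm at most $r_0<1$.

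Let $\Pi$ be the orthogonal projection onto $T_p\M$. At $(p,0)$, the differential of the coordinate $p$ is the invariant projection
\begin{equation}\label{eq:proj}
(\dot w,\dot m)\mapsto\Pi\bigl(\dot w+\tfrac{\eta\beta}{1-\beta}\dot m\bigr).
\end{equation}
An extra gradient $G$ thus moves $p$ by $-\frac\eta{1-\beta}\Pi G$ to first order. The relevant extra gradients are $\eps\nabla f$ and $\frac12\ux^2\nabla^3g[\uv,\uv]$, and $\Pi\nabla^3g[\uv,\uv]=\nabla_\M S$.

\emph{Removing nonresonant terms.} We make three changes of variables in the noiseless map.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Since $\operatorname{diag}(-e^\uy,\mathsf A)-\mathrm{Id}$ is invertible, we can subtract from $(\ux,u)$, order by order, a polynomial in $\eps$ with coefficients smooth in $p$. This makes $\{\ux=0,u=0\}$ invariant up to $O(\eps^{N+3})$.
\item Since $e^{2\uy}$ is not an eigenvalue of $\operatorname{diag}(-e^\uy,\mathsf A)$, adding multiples of $\ux^2$ to $(\ux,u)$ removes the $\ux^2$ terms from their updates.
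\item Since $-e^{\uy}$ and $-e^{3\uy}$ differ from $1$, adding multiples of $\eps\ux$ and $\ux^3$ to $p$ removes these terms from its update.
\end{enumerate}
With $\mathcal R=|u|(|\ux|+|u|+\eps)+\eps^{N+3}$, the result is
\begin{equation}\label{eq:nf}
\begin{aligned}
p'&=p-\tfrac{\eta}{1-\beta}\bigl(\eps\nabla_\M f+\tfrac12\ux^2\nabla_\M S\bigr)+O\bigl((\ux^2+\eps)^2+\mathcal R\bigr),\\
\ux'&=-\ux\exp\bigl(\uy+d_1(p)\ux^2+d_2(p)\eps\bigr)+O\bigl(|\ux|(|\ux|+h)^3+\mathcal R\bigr),\\
u'&=\mathsf A(p)u+O\bigl(|\ux|(\ux^2+\eps)+\mathcal R\bigr).
\end{aligned}
\end{equation}
The errors are Taylor remainders with smooth coefficients, so they may be differentiated.

The noise adds a centered term of size $O(\sigma)$ and an error $O(\sigma^2)$, and it changes the Jacobian by $O(\sigma)$. On $\Gamma$, its $\ux$ component is a nonzero multiple of $\sigma\langle\zeta_t,\uv\rangle$. The multiple is nonzero because $(1+\hat\beta)r-\hat\beta$ does not vanish at $r=-1$.

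\emph{Rescaling.} Use coordinates $p=(\uy,s)$, where $s\in\Gamma$ is constant along the gradient lines of $S$ on $\M$. Then the update of $s$ has no $\ux^2$ term, and $\uy'=\uy+\eps\alpha-\varrho\ux^2+\cdots$ with
\[
\alpha=\frac{\eta\,\mathcal P}{(1-\beta)\mathsf S'(\uy)},\qquad\varrho=\frac{\eta\,|\nabla_\M S|^2}{2(1-\beta)\mathsf S'(\uy)} .
\]
Define
\[
x_t=(-1)^t\sqrt{\varrho(s_t)}\,\ux_t/h_t,\qquad y_t=\uy_t/h_t .
\]
Before $\tau'$ we have $\ux_t,\uy_t=\Ot(h)$, and by induction $u_t=O(h)$. Fix $r_0<r_1<1$. Since $|\ux_{t+1}|\ge(1-o(1))|\ux_t|-\Ot(h)|u_t|-O(\sigma)$, for $C$ large we get
\begin{equation}\label{eq:slave}
|u_{t+1}|-\ell^Ch^2|\ux_{t+1}|\le r_1\bigl(|u_t|-\ell^Ch^2|\ux_t|\bigr)+O(\sigma).
\end{equation}
Thus $u_t=\Ot(\sigma+h^2|\ux_t|)$ for $t\ge\ell^2$.

Substitute this bound into \eqref{eq:nf}, and expand $\alpha(p)$, $\varrho(p)$ and the scale factors to first order. This gives \eqref{eq:x}--\eqref{eq:s}, with
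\begin{equation}\label{eq:ks}
k_1=\frac{d_1}{\varrho},\qquad k_3=\partial_\uy\log\alpha+\frac{\eta}{1-\beta}\,\frac{\langle\nabla_\Gamma\alpha,\nabla_\Gamma f\rangle}{2\alpha^2},\qquad k_4=\partial_\uy\log\varrho .
\end{equation}
The second term of $k_3$ comes from $h_t/h_{t+1}$. The midpoint of $w_t$ and $w_{t+1}$ is $p_t+\Ot(\sigma+h^2)$, which gives \eqref{eq:S}. By (A4), $|x_0|\le C$ and $-y_0\asymp\ell$, and $z$ moves by $o(1)$ before time $t_0$. This gives the claims about $z_{t_0}$.

\emph{Tangent vectors.} Call $(\ux,p)$ the center coordinates. In the one-step Jacobian, the center block is $\operatorname{diag}(-1,\mathrm{Id})+\Ot(h)$, the stable block is $\mathsf A+\Ot(h)$, and the other two blocks are $\Ot(h)$. By induction, the image of the initial subspace $\{du=0\}$ is a graph $du=G^\ux_t\,d\ux+G^p_t\,dp$ with slope $\Ot(h)$.

On this graph, the $(\ux,p)$ entry of the induced map is $\Ot(|\ux_t|+|u_t|+\sigma+h|G^p_t|)$, and so is that of its inverse. Also $\partial_pu'=\Ot(|u_t|+h^2|\ux_t|+\sigma)$. Hence
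\[
|G^p_{t+1}|\le(r_0+o(1))|G^p_t|+\Ot(|u_t|+\sigma+h|\ux_t|).
\]
The argument of \eqref{eq:slave} gives $G^p_t=\Ot(\sigma+h|\ux_t|)$ for $t\ge t_0$.

Let $C_t$ be the induced map in the coordinates $((-1)^t\sqrt{\varrho(s_t)}\,d\ux,\,d\uy,\,ds)$. Differentiating \eqref{eq:nf} gives the leading planar block
\[
\begin{pmatrix}1+h_ty_t&h_tx_t\\-2h_tx_t&1\end{pmatrix}=\mathrm{Id}+h_t\,\mathrm DV(z_t),
\]
with the errors stated in \eqref{eq:C}. The graph adds $\Ot(h)(G^\ux_t,G^p_t)$, which obeys the same bounds. The product of the first $t_0$ matrices is $\mathrm{Id}+o(1)$. Restricting $J_t$ to the graph gives the lower bound in \eqref{eq:JC}. If $du$ is measured relative to the graph, the Jacobians are block triangular with a stable block of norm at most $r_1$. Summing a geometric series gives the upper bound.

\subsection{The Heating Coefficient}\label{app:chi}

By \eqref{eq:ks}, $k_3-k_4=S_1\mathcal G$. It remains to compute $d_1$ at a point $p\in\Gamma$.

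Set $\eps=\sigma=0$ and start at $p$ with amplitude $\ux$. Since $\mathrm{Id}+\mathsf A$ is invertible, we can choose the initial $u$ so that $u_j$ is a fixed multiple of $\ux_j^3$, up to $O(\ux^4)$. For bounded $j$, and up to $O(\ux^4)$, \eqref{eq:nf} gives
\[
\uy_j=-j\varrho\ux^2,\qquad\ux_j=(-1)^j\bigl(\ux+\phi(j)\ux^3\bigr),\qquad\phi(j)=jd_1-\tfrac12j(j-1)\varrho,
\]
and
\[
\theta_j=p_j+\ux_j\uv(p_j)+\ux_j^2\Theta_2+\ux_j^3\Theta_3
\]
for fixed vectors $\Theta_2,\Theta_3$. If $E$ denotes the shift in $j$, eliminating $m$ from \eqref{eq:opt} gives
\begin{equation}\label{eq:rec}
(E-1)(E-\beta)\theta=-\eta\bigl((1+\hat\beta)E-\hat\beta\bigr)\nabla g(\theta).
\end{equation}

At order $\ux^2$, the normal component of \eqref{eq:rec} reads $\nabla^2g\,\Theta_2=-\frac12(\mathrm{Id}-\Pi)\nabla^3g[\uv,\uv]$. At the same order, the momentum update gives $\Pi m=-\ux^2\nabla_\M S/(2(1-\beta))$. The displacement from $(p,0)$ lies in the kernel of \eqref{eq:proj} up to $O(\ux^3)$, so $\Pi(\theta-p)=\eta(\hat\beta-\frac{\beta}{1-\beta})\Pi m$. Together these give
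\begin{equation}\label{eq:theta2}
\langle\nabla^3g[\uv,\uv],\Theta_2\rangle+\tfrac16\nabla^4g[\uv,\uv,\uv,\uv]=\mathcal Q+S_1\varrho\Bigl(\frac\beta{1-\beta}-\hat\beta\Bigr).
\end{equation}
Call this number $\mathcal Q'$.

Next take the order $\ux^3$ in the direction $\uv=\uv(p)$. With $\tilde\phi=\phi+\langle\Theta_3,\uv\rangle$, the coefficients in $\theta_j$ and $\nabla g(\theta_j)$ are
\[
(-1)^j\tilde\phi(j)\qquad\text{and}\qquad(-1)^j\bigl(S_*\tilde\phi(j)-S_1\varrho j+\mathcal Q'\bigr).
\]
On $(-1)^j$ times a polynomial, $E$ acts as $-e^{\partial_j}$. So \eqref{eq:rec} says that the second polynomial is $\mathsf S(\partial_j)\tilde\phi$. That is, $S_1\phi'+\frac12S_2\phi''=-S_1\varrho j+\mathcal Q'$. Inserting $\phi$ and \eqref{eq:theta2} gives
\[
k_1=\frac{d_1}\varrho=\frac{S_2}{2S_1}-\frac12+\frac\beta{1-\beta}-\hat\beta+\frac{\mathcal Q}{S_1\varrho}.
\]
Hence $2k_1+k_3-k_4+2$ equals \eqref{eq:chi}. This completes the proof of Proposition~\ref{prop:nf}. \qed

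\subsection{Proof of Lemma~\ref{lem:chart}}\label{app:chart}

With $q=\log|x|$ we have $H=\frac12+\frac12y^2+U(q)$, where $U(q)=\frac12(e^{2q}-1)-q$. Let $q=Q(r)$ be the smooth increasing solution of $U(q)=r^2/2$. Then $Q'=r/U'(Q)$. For $|r|\ge1$ we have $|U'(Q)|\ge c$ and $|U^{(j)}(Q)|\le C_jr^2$. So $1/Q'$ and all derivatives of $Q$ are polynomially bounded.

Write $y+\ii r=Re^{\ii\varphi}$. The flow is $\dot\varphi=1/Q'(r)$, and its period is
\[
\mathcal T(R)=\int_0^{2\pi}Q'(R\sin\varphi)\,d\varphi .
\]
Set $\omega=2\pi/\mathcal T$ and
\[
\psi=\frac{\omega}{2\pi}\int_0^{2\pi}(b-\pi)\,Q'(r\cos b+y\sin b)\,db,\qquad Z=(y+\ii r)e^{\ii\psi}.
\]
Both $\omega$ and $\psi$ are smooth in $(r,y)$. Integration by parts gives $\partial_\varphi\psi=\omega Q'(r)-1$, so $\dot Z=\ii\omega Z$. The map $y+\ii r\mapsto Z$ is a diffeomorphism of each circle about the origin, and its Jacobian determinant is $\omega Q'(r)$.

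With $k=e^{2Q}$, direct differentiation and Taylor's formula give
\[
Q''=\frac{1-k^2+2k\log k}{(k-1)^3}=-\int_0^1\frac{(1-b)^2}{(1-b+bk)^2}\,db .
\]
Thus $-1<Q''<0$ and $Q'''>0$. It follows that
\[
\mathcal T'(R)=\int_0^\pi\bigl[Q''(R\sin\varphi)-Q''(-R\sin\varphi)\bigr]\sin\varphi\,d\varphi
\]
lies between $c\min(1,R)$ and $2$. In particular $\mathcal T\asymp1+R$. This gives the lower bounds on $\omega$ and on $|\kappa|=2\pi\mathcal T'/(R\mathcal T^2)$. The polynomial bounds on the chart and its inverse follow from the formulas above. \qed

\subsection{Proof of Lemma~\ref{lem:confine}}\label{app:confine}

We first show that $y_t\ge1$ cannot hold throughout an interval of duration $\ell^3$. Let $F(x)=\log(x^2+K\delta)$ with $K$ a large constant, and put $k=x_t^2/(K\delta)$. By \eqref{eq:x}, $|x_{t+1}-x_t|\le C\sqrt{h(x_t^2+\delta)}$. For $y_t\ge1$, Taylor's formula gives
\[
\E_t[F(x_{t+1})-F(x_t)]=\frac{2h_ty_tk}{1+k}+\frac{h\Sigma_x}{K}\,\frac{1-k}{(1+k)^2}+o(h)\ge\frac{h\Sigma_x}{K}\,\frac{1+k^2}{(1+k)^2}+o(h)\ge ch .
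\]
The increments of $F$ are $O(\sqrt h)$. By \eqref{eq:freedman}, $F$ would increase by $c\ell^3$ over such an interval. This is impossible, since its range before $\tau'$ has length $O(\ell)$. The drift of $y$ is at most $Ch$ per step, so $y_t\le C\ell^3$.

Now let $G=x^2+(y+1)^2$. Its increment is $2h_t(y_t+1-x_t^2)+o(h)$, plus a centered term of size $\Ot(\sqrt{\delta h})$. If $G\ge\ell^7$ and $y\le C\ell^3$, then either $y\le-2$ or $x^2\ge\ell^7/2$. In both cases the drift is at most $-ch$. An excursion of duration $T'$ above $\ell^7$ therefore gains at most $o(1)+\Ot(\sqrt{\delta T'})-cT'\le1$. Initially $G=O(\ell^2)$, so $G\le\ell^7+1$ up to and including time $\tau'$. Hence $|z_t|$ never reaches $\ell^4$. \qed

\end{document}
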